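# Lower bounds for the free terminal time of quasisuperlinear differential inclusions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider autonomous differential inclusions in $\mathbb R^n$ without state constraints that are locally controllable to the origin. The right-hand side is everywhere nonempty, possibly unbounded, and its graph is a convex compactum plus a closed convex cone. For a polyhedral cone, the exponential solutions of the conjugate inclusion decide whether every point can be steered to the origin. If it can, the time needed from distance $R$ is $O(R^{2^{n-1}})$, and this exponent is sharp. For other cones the criterion can fail, already in the plane. In dimension $2k$, a conjugate cone defined by linear inequalities and $k$ quadratic ones can make the time a tower of $k$ exponentials.

## RESUMEN

Consideramos inclusiones diferenciales autónomas en $\mathbb R^n$, sin restricciones de estado y localmente controlables al origen. El segundo miembro es siempre no vacío, posiblemente no acotado, y su gráfica es un compacto convexo más un cono convexo cerrado. Para un cono poliédrico, las soluciones exponenciales de la inclusión conjugada deciden si todo punto puede llevarse al origen. En tal caso el tiempo desde la distancia $R$ es $O(R^{2^{n-1}})$, con exponente óptimo. Para otros conos el criterio puede fallar en el plano, y en dimensión $2k$ el tiempo puede ser una torre de $k$ exponenciales.

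**Key words and phrases:** *Quasisuperlinear mapping, conjugate function, free terminal time, controllability, duality*
**Math. Subj. Class.:** *Primary: 34A60, 93B05, Secondary: 49N15*

---

# 1 Introduction

This paper studies the problem with free terminal time

$$t_1\to\inf, \tag{1}$$

$$\dot x(t)\in a(x(t)),\quad \text{a.e. } t\in[0,t_1], \tag{2}$$

$$x(0)=x_0,\quad x(t_1)=0, \tag{3}$$

where $a:\mathbb R^n\to2^{\mathbb R^n}$ and $x(\cdot)$ is absolutely continuous. It is the Bolza problem of Mahmudov and Çiçek [1] with unit running cost, no terminal cost, no state constraint and target $\{0\}$, except that $a$ may have unbounded values. We assume throughout:

**(A1)** $a(x)\ne\emptyset$ for all $x$, and $a$ is quasisuperlinear [1, Definition 1.3]. That is, its graph is $gf\,a=M+K$, with $M$ a convex compactum and $K$ a closed convex cone.

**(A2)** There are $r_0,\tau>0$ such that (2), (3) has a solution with $t_1=\tau$ whenever $|x_0|\le r_0$.

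Let $T(x_0)\in[0,\infty]$ be the value of (1)–(3), and put $\Theta(R)=\sup_{|x_0|\le R}T(x_0)$. We call $a$ *controllable* if $T(x_0)<\infty$ for all $x_0$.

Lemmas 1.1 and 1.2 of [1] show that the duality formula for superlinear mappings [2] survives the addition of $M$, with a conjugate function $a^*$ that depends on $K$ alone. The sufficient conditions of [1] start from a trajectory that already reaches the target. It is natural to ask for more. Do the eigenvalues of $a^*$ decide whether such trajectories exist, and how large can the optimal $t_1$ be?

In Section 2 we estimate the solutions of the conjugate inclusion for polyhedral $K$.

In Section 3 we relate these solutions to $\Theta$ by duality. For polyhedral $K$ this gives an eigenvalue criterion for controllability and, when it holds, the bound $\Theta(R)=O(R^{2^{n-1}})$.

In Section 4 we show that this exponent is attained and that polyhedrality cannot be dropped. In the plane, one quadratic inequality produces controllable and uncontrollable mappings with the same eigenvalues and eigenvectors. In dimension $2k$, $k$ quadratic inequalities produce a controllable mapping for which $\Theta$ is a tower of $k$ exponentials. For general cones in the plane, $\Theta$ can be finite and grow faster than any prescribed function.

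Two special cases are classical. For linear systems with bounded controls, $K$ is a subspace. Under (A2) they are controllable exactly when no eigenvalue has positive real part [3, 4]. More general control sets are treated in [5, 6], and recent work includes [7, 8]. For superlinear mappings, or convex processes, $M=\{0\}$. Their controllability was characterized through eigenvectors and invariant subspaces of $a^*$ by Aubin, Frankowska and Olech [9]. See [10] for stability, and [11, 12, 13] for discrete time and further spectral results. To our knowledge, neither the criterion for sums $M+K$ with polyhedral $K$, nor its failure for other cones, nor the lower bounds below were known. The integral test of Section 3 is the analogue of the test for linear systems in [6], and its proof is a standard separation argument of the kind used in [9].

Let $K^*=\{z^*:\langle z,z^*\rangle\ge0,\ z\in K\}$ and $A(x)=\{y:(x,y)\in K\}$, and let $B$ be the closed unit ball. The letters $c,C$ denote positive constants that may depend on $a$ and may change from line to line.

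**Definition 1.1:** 1) The conjugate function [1, Definition 1.2] is $a^*(y^*)=\{x^*:(-x^*,y^*)\in K^*\}$. A *conjugate arc* is an absolutely continuous solution of $-\dot p\in a^*(p)$, that is, of $(\dot p,p)\in K^*$.

2) An *exponential arc* is a nonzero conjugate arc on $[0,\infty)$ of the form $\operatorname{Re}(e^{-\lambda t}\zeta)$, with $\lambda\in\mathbb C$ and $\zeta\in\mathbb C^n$. Condition **(S)** says that there is no exponential arc with $\operatorname{Re}\lambda>0$.

3) With $\inf\emptyset=\infty$, define the nondecreasing function

$$\mu(T)=\inf\Big\{\int_0^T|p|\,dt:\ p\text{ is a conjugate arc on }[0,T],\ |p(0)|=1\Big\}.$$

For real $\lambda$ and $\zeta$, an exponential arc corresponds to an eigenvector: $\lambda\zeta\in a^*(\zeta)$.

**Lemma 1.1:** i) Under (A1), $A$ has an everywhere defined Lipschitz selection $\sigma$ with $\sigma(0)=0$. If $L$ is its Lipschitz constant, then $|x^*|\le L|y^*|$ for all $(x^*,y^*)\in K^*$.

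ii) Let $K$ be a closed convex cone such that $(x^*,0)\in K^*$ implies $x^*=0$. Then $a(x)=A(x)+B$ satisfies (A1) and (A2).

**Proof.** In both cases $\operatorname{dom}A$ is a dense convex cone, hence equal to $\mathbb R^n$. In i) it is dense because every point lies within a fixed distance of it, and in ii) because its conjugate cone is $\{0\}$.

Choose $y_i^\pm\in A(\pm e_i)$ and put $\sigma(x)=\sum_i(x_i^+y_i^++x_i^-y_i^-)$, where $x_i^\pm$ are the positive and negative parts of the coordinates. The inequality in i) follows by pairing $(x^*,y^*)$ with $(-x^*,\sigma(-x^*))$. In ii) take $M=\{0\}\times B$. Then $x(t)=(1-t)x_0$ solves (2), (3) when $(1+L)|x_0|\le1$. ∎

Thus every conjugate arc satisfies $|\dot p|\le L|p|$. A nonzero arc never vanishes, and

$$\max_{[0,T]}|p|\le C\int_0^T|p|\,dt\qquad(T\ge1). \tag{4}$$

Moreover, a sequence of arcs with bounded initial values, defined on intervals that exhaust $[0,\infty)$, has a locally uniformly convergent subsequence. The limit is a conjugate arc because $K^*$ is closed and convex.

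## 2 Sufficient conditions for the growth of conjugate arcs.

In this section $K$ is polyhedral, generated by $(x_i,y_i)$, $i=1,\dots,m$, and (S) holds. For an absolutely continuous $p$ put

$$h_i=\langle x_i,\dot p\rangle+\langle y_i,p\rangle .$$

Then $p$ is a conjugate arc exactly when $h\ge0$. The $x_i$ span $\mathbb R^n$, so $\dot p=Ep+Fh$ for fixed matrices $E,F$.

Let $N$ be the $E$-invariant subspace of those $p_0$ for which $h\equiv0$ along $e^{Et}p_0$. By (S), the eigenvalues of $E|_N$ have nonnegative real parts. Let $P$ be the orthogonal projection onto $N^\perp$, and write

$$\nu=\dim N,\quad d=n-\nu,\quad q=Pp,\quad p_N=p-q.$$

By the definition of $N$,

$$h_i=\langle x_i,\dot p-Ep_N\rangle+\langle y_i,q\rangle. \tag{5}$$

**Lemma 2.1:** Every conjugate arc satisfies

$$|\dot q|\le L|q|,\quad |\dot p_N-Ep_N|\le L|q|,\quad |h|\le C|q|,\quad |q(t)|\le C\int_t^{t+1}|h|\,ds,$$

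the last whenever the arc is defined on $[t,t+1]$.

**Proof.** By (5), $(\dot p-Ep_N,q)\in K^*$. So $|\dot p-Ep_N|\le L|q|$, which gives the first three estimates.

On $[t,t+1]$, the function $e^{E(s-t)}p(t)$ differs from $p$ by at most $C\int|h|$ in the $W^{1,1}$ norm. Hence its own vector $h$ has $L^1$ norm at most $C\int|h|$. That norm is a seminorm of $p(t)$, and by analyticity its kernel is $N$. ∎

Put

$$b_i(s)=P(y_i-sx_i)+(I-P)x_i .$$

We call a vector of real polynomials $\pi=(\pi_i)$ a *relation* if $\sum_i\pi_i(s)b_i(s)\equiv0$.

Let $\pi$ be a relation, $w$ a smooth function and $D=d/dt$. Put $X=\sum_i(\pi_i(D)w)\,x_i$. The components of the relation in $N$ and $N^\perp$ give $X\in N^\perp$ and $\dot X=P\sum_i(\pi_i(D)w)\,y_i$. Therefore, by (5),

$$\sum_i h_i\,\pi_i(D)w=\frac{d}{dt}\langle X,q\rangle. \tag{6}$$

**Lemma 2.2:** i) For every $s_0>0$ there is a relation with all $\pi_i(s_0)>0$.

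ii) There is a relation with $\pi_i(s)=s^{k_i}\tilde\pi_i(s)$, $\tilde\pi_i(0)>0$ and $0\le k_i\le d$ for all $i$.

**Proof.** Let $s>0$, and suppose that $\langle b_i(s),q+z\rangle\ge0$ for all $i$, where $q\in N^\perp$ and $z\in N$. Solve $-(s+E)p_N=z$ in $N$. By (5), $e^{-st}(q+p_N)$ is a conjugate arc, so (S) gives $q=z=0$. Hence the $b_i(s)$ positively span $\mathbb R^n$.

i) The $b_i(s_0)$ have a linear dependence with strictly positive coefficients. Choose a basis among them and keep the other coefficients fixed. Solve for the basic coefficients as functions of $s$, and multiply by the determinant, normalized to equal $1$ at $s_0$.

ii) Fix $j$. By Carathéodory's theorem, $-b_j(s)$ is a nonnegative combination of a basis chosen among the $b_i(s)$. One set of indices serves for a sequence $s\downarrow0$. Cramer's rule gives a relation whose nonzero entries are, up to sign, $n\times n$ minors, with $\pi_j>0$ and all $\pi_i\ge0$ along a tail of that sequence. These signs persist for all small $s>0$.

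In a basis adapted to $N^\perp\oplus N$, only $d$ rows contain $s$. So the minors have degree at most $d$. The sum of these relations over $j$ has the required form. ∎

We shall use the elementary bounds

$$|D^j\operatorname{sech}\gamma t|\le C_j\gamma^j\operatorname{sech}\gamma t. \tag{7}$$

The next lemma follows the idea of Landau's theorem on Laplace transforms of nonnegative functions [14].

**Lemma 2.3:** If $p$ is a conjugate arc on $[0,\infty)$ and $q$ decays exponentially, then $q(0)=0$.

**Proof.** Otherwise $|q(t)|\ge|q(0)|e^{-Lt}$, and

$$s_0=\sup\{s: e^{st}|q(t)|\text{ is bounded}\}$$

is positive and finite. Take $\pi$ from Lemma 2.2 i), and for $0<\theta<1$ put

$$w(t)=\frac{e^{s_0t}}{e^{-\gamma t}+\theta e^{\gamma t}} .$$

By (7) we can fix $\gamma>0$ so that $\pi_i(D)w\ge cw$ and $|X|\le Cw$, uniformly in $\theta$. Since $w\le\theta^{-1}e^{(s_0-\gamma)t}$, we have $\langle X,q\rangle\to0$ at infinity. So (6) gives $\int_0^\infty w|h|\,dt\le C|q(0)|$.

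Letting $\theta\downarrow0$ shows that $e^{(s_0+\gamma)t}|h|$ is integrable. By Lemma 2.1, $e^{(s_0+\gamma)t}|q|$ is bounded, a contradiction. ∎

The exponent $2^{n-1}$ comes from the following test functions.

**Lemma 2.4:** For each integer $d\ge1$ there is $C_d\ge1$ with the following property. Let $0<\eta\le1/2$ and $\ell=\eta^{-2^{d-1}}$. Then there is a function $W$, supported in $[0,C_d\ell]$, such that:

i) $0\le W(t)\le\min\{t^{d-1},C_d\eta\ell\}$ for $t>0$;

ii) for $0\le k\le d$, the distribution $D^kW+C_d\eta\,dt$ is a nonnegative measure that gives $[0,1]$ mass at least $1/C_d$.

**Proof.** For $d=1$ take $W=\max\{1-\eta t,0\}$ on $t\ge0$. Given $W$ for $d$, its integral $m_0$ is at most $C_d^2\eta\ell^2$. Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$\widetilde W(t)=\int_{-\infty}^tW\,ds-m_0\,\chi\Big(\frac{t-C_d\ell}{\ell^2}\Big).$$

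Then $0\le\widetilde W\le\min\{t^d,m_0\}$ for $t>0$, and the support has length $O(\ell^2)$. For $1\le k\le d+1$,

$$D^k\widetilde W=D^{k-1}W+O(m_0\ell^{-2k})=D^{k-1}W+O(\eta).$$

On $[0,1]$, $\widetilde W$ is the $d$-fold integral of $1-\eta t$, which gives the lower bounds for the masses. Since $\ell^2=\eta^{-2^d}$, the function $\widetilde W$ serves for $d+1$. ∎

**Theorem 2.1:** Suppose that (A1) and (S) hold and that $K$ is polyhedral. Then $\mu(T)\ge cT^{1/\beta}$ for $T\ge4$, where $\beta=(\nu+1)2^{d-1}$ if $d\ge1$ and $\beta=1$ if $d=0$. In both cases $\beta\le2^{n-1}$.

**Proof.** Let $p$ be a conjugate arc on $[0,T]$ and $J=\int_0^T|p|\,dt$. Suppose first that $d\ge1$, and put $\alpha=2^{1-d}$.

*Step 1.* Take $\pi$ from Lemma 2.2 ii). By (7) we can fix $\delta>0$ such that

$$c\operatorname{sech}\delta t\le\tilde\pi_i(D)\operatorname{sech}\delta t\le C\operatorname{sech}\delta t .$$

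For large $T$, apply Lemma 2.4 with $C_d\ell=T/4$, so that $\eta=CT^{-\alpha}$. For $s\in[0,T/4]$ put $w(t)=(W*\operatorname{sech}(\delta\,\cdot))(t-s)$. Then $\pi_i(D)w$ is a translate of $D^{k_i}W*\tilde\pi_i(D)\operatorname{sech}(\delta\,\cdot)$. Hence

$$\pi_i(D)w\ge c\,\mathbf 1_{[s,s+1]}-C\eta .$$

Moving all derivatives onto the kernel and using $W\le t^{d-1}$, we also get

$$|X(0)|\le Ce^{-\delta s},\qquad |X(T)|\le CT^de^{-\delta T/2}\le C\eta .$$

Integrate (6) over $[0,T]$ and use $h\ge0$, Lemma 2.1 and (4). This gives

$$|q(s)|\le Ce^{-\delta s}|q(0)|+CT^{-\alpha}J,\qquad 0\le s\le T/4. \tag{8}$$

*Step 2.* We claim that

$$|q(0)|\le CT^{-\alpha}J\qquad\text{for all arcs and all }T\ge1. \tag{9}$$

Otherwise there are arcs $p_j$ on $[0,T_j]$ with $|q_j(0)|=1$ and $T_j^{-\alpha}J_j\to0$. By (4), $T_j\to\infty$. Subtract $e^{Et}(p_j)_N(0)$ from $p_j$. This changes neither $h$ nor $q_j$, and it makes the initial values bounded. By (8), a subsequence converges to an arc with $|q(0)|=1$ and $|q(s)|\le Ce^{-\delta s}$. This contradicts Lemma 2.3.

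*Step 3.* If $\nu=0$, then (9) is the assertion. Let $\nu\ge1$. Applied to translates, (9) gives $|q|\le CT^{-\alpha}J$ on $[0,T/2]$.

Let $z(t)$ be a coordinate of $p_N(t)$ in a Jordan basis of $E|_N$, belonging to the eigenvalue $\lambda$. Since $\operatorname{Re}\lambda\ge0$, Lemma 2.1 and variation of constants give

$$e^{-\lambda t}z(t)=Q(t)+O\big((1+t)^\nu T^{-\alpha}J\big),\qquad 0\le t\le T/2,$$

where $Q$ is a polynomial of degree less than $\nu$ with $Q(0)=z(0)$. By scaling and equivalence of norms, $|Q(0)|\le CS^{-1}\int_0^S|Q|\,dt$. Hence

$$|p_N(0)|\le CJ\,(S^{-1}+S^\nu T^{-\alpha}),\qquad 1\le S\le T/2 .$$

The choice $S=T^{\alpha/(\nu+1)}$ gives $|p(0)|\le CJT^{-1/\beta}$.

If $d=0$, then $q=0$, the second term is absent, and we take $S=T/2$. Finally, $\beta\le2^{n-1}$ because $\nu+1\le2^\nu$. ∎

## 3 Duality.

Now $K$ is any closed convex cone for which (A1) and (A2) hold. The next two theorems say that, up to constants, $\Theta$ is the inverse function of $\mu$.

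**Theorem 3.1:** There is $C_0>0$ such that every solution of (2), (3) and every conjugate arc on $[0,t_1]$ satisfy

$$\langle x_0,p(0)\rangle\le C_0\int_0^{t_1}|p|\,dt. \tag{10}$$

For $a=A+B$ one can take $C_0=1$. Consequently $\Theta(R)\ge T$ whenever $R>C_0\mu(T)$.

**Proof.** Since $(x,\dot x)\in M+K$, $(\dot p,p)\in K^*$ and $|\dot p|\le L|p|$,

$$\frac d{dt}\langle x,p\rangle\ge\min_{z\in M}\langle z,(\dot p,p)\rangle\ge-C_0|p| .$$

The minimum is $\Omega_M(-\dot p,p)$ in the notation of [1]. Integration gives (10). For the last assertion take an arc with $|p(0)|=1$ and $C_0\int_0^T|p|\,dt<R$, and put $x_0=Rp(0)$. ∎

**Theorem 3.2:** Let $c_0=r_0e^{-L\tau}/\tau$. Then $\Theta(R)\le T+\tau$ whenever $R<c_0\mu(T)$.

**Proof.** For $\xi\in\mathbb R^n$, let $U(\xi)\subset C([0,T],\mathbb R^n)$ consist of all functions $y-\dot x$, where

$$x\in C^1,\quad y\in C,\quad (x(t),y(t))\in K,\quad x(0)=\xi,\quad x(T)=0 .$$

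This set is convex and, by Lemma 1.1, nonempty. We first show that it meets the open unit ball if $|\xi|<\mu(T)$.

Otherwise there is a vector measure $\omega$ of total variation $1$ with $\int\langle u,d\omega\rangle\ge1$ on $U(\xi)$. Since $U(0)$ is a cone and $U(\xi)+U(0)\subset U(\xi)$, this integral is nonnegative on $U(0)$. The pairs $(\pm x,\sigma(\pm x))$ give

$$\Big|\int\langle\dot x,d\omega\rangle\Big|\le L\int|x|\,d|\omega|\qquad\text{whenever }x(0)=x(T)=0 .$$

Taking $x$ concentrated near an endpoint, with bounded derivative, shows that $\omega$ has no atom there. On $(0,T)$ the derivative of $\omega$ is a measure dominated by $L|\omega|$. So $\omega=p\,dt$ with $p$ of bounded variation, and then $p$ is Lipschitz.

Testing with $(x,y)=\phi(t)z$, where $z\in K$ and $0\le\phi\in C_c^\infty(0,T)$, shows that $p$ is a conjugate arc. For the pairs that define $U(\xi)$, integration by parts gives

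$$1\le\langle\xi,p(0)\rangle+\int_0^T\big(\langle x,\dot p\rangle+\langle y,p\rangle\big)dt .$$

Take $y=\sigma(x)$ with $x$ bounded and supported in $[0,\varepsilon]$, and let $\varepsilon\downarrow0$. We obtain $\int|p|\,dt=1\le|\xi||p(0)|$. Hence $\mu(T)\le|\xi|$, a contradiction.

Now let $|x_0|<c_0\mu(T)$. By homogeneity there is $u=y-\dot x\in U(x_0)$ with $|u|\le c_0$. Extend $x,y,u$ by zero beyond $T$. On each interval $[j\tau,(j+1)\tau]$ solve

$$\dot z=\sigma(z)+u,\qquad z((j+1)\tau)=0 .$$

Then $x+z$ is a trajectory of $A$, and $|z(j\tau)|\le r_0$. By (A2), a trajectory $\tilde x$ of $a$ leads from $-z(j\tau)$ to $0$ on the same interval. Since $gf\,a+K=gf\,a$, the sum $x+z+\tilde x$ is a trajectory of $a$ from $x(j\tau)$ to $x((j+1)\tau)$. Joining these pieces proves the theorem. ∎

**Theorem 3.3:** Assume (A1) and (A2).

i) The mapping $a$ is controllable if and only if no nonzero conjugate arc is integrable on $[0,\infty)$. In particular, (S) is necessary.

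ii) If $K$ is polyhedral, then (S) is also sufficient, and it implies $\Theta(R)\le C(1+R)^{2^{n-1}}$.

**Proof.** If $p$ is a nonzero integrable arc, then by (10) large multiples of $p(0)$ cannot be steered to $0$. If there is no such arc, the compactness noted after (4) gives $\mu(T)\to\infty$, and Theorem 3.2 applies. Part ii) follows from Theorems 2.1 and 3.2. ∎

**Remark 3.3.1:** If $a(0)$ is bounded, then $A(x)+A(-x)\subset A(0)=\{0\}$, so $A$ is linear. Then $d=0$, and (S) gives $\Theta(R)=O(R)$. Unbounded values are therefore unavoidable in the examples of Section 4.

**Remark 3.3.2:** Quasisuperlinearity cannot be replaced by convexity, with $K$ taken to be the recession cone of $gf\,a$. Following the parabola in [1], let

$$a(x)=(x_1,-x_2)+\{u:u_2\ge u_1^2-1\}.$$

The recession cone is polyhedral and $(e^{-t},0)$ is a conjugate arc. Nevertheless $a$ is controllable: steer $x_1$ to $0$ first, and then $x_2$.

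## 4 Examples about the growth of the terminal time.

In every example $a=A+B$, and (A1), (A2) hold by Lemma 1.1 ii).

**Theorem 4.1:** The exponent in Theorem 3.3 ii) is sharp for every $n$. For

$$A(x)=\{y:\ y_1\ge0,\ y_{j+1}\ge\max\{x_j,0\},\ 1\le j<n\}$$

the mapping $a$ is controllable, and $T(Re_1)\ge4(R/4)^{2^{n-1}}$ for $R\ge8$.

**Proof.** The coordinates can be brought to zero and held there one after another, so $a$ is controllable.

Put $R_1=R$, $R_{j+1}=R_j^2/4\ge2R_j$ and $s_j=R_1+\dots+R_{j-1}\le R_j$. Consider a solution of (2), (3) from $Re_1$. Suppose that $x_j(s_j)\ge R_j$, as is true for $j=1$. Then $x_j(s_j+t)\ge R_j-t$, so $t_1\ge s_{j+1}$. If $j<n$, then also

$$x_{j+1}(s_{j+1})\ge R_j^2/2-s_{j+1}\ge R_{j+1}.$$

By induction $t_1\ge R_n=4(R/4)^{2^{n-1}}$. ∎

Next let $n=2$. Let $\psi$ be convex and Lipschitz on $[0,1]$, with $\psi(0)=0$ and $\psi(\rho)>\rho^2$ for $\rho>0$. Write $p=(u,v)$. Define the closed convex cone $K^*$ of pairs $(\dot p,p)$ by

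$$0\le v\le u,\qquad \dot u=-v,\qquad -\psi(1)v\le\dot v\le-u\,\psi(v/u), \tag{11}$$

where the last expression is $0$ at $u=0$. Its conjugate cone $K$ is the graph of

$$A(x)=\Big\{y:\ y_1\ge\max_{0\le\rho\le1}\big[(x_1-y_2)\rho+\max\{x_2\psi(1)\rho,\ x_2\psi(\rho)\}\big]\Big\}.$$

Denote $A+B$ by $a_\psi$.

**Theorem 4.2:** All mappings $a_\psi$ have the same exponential arcs, namely the constants $(u,0)$ with $u>0$. In particular they all satisfy (S).

i) Let $\psi(\rho)=\kappa\rho^2$. For $1<\kappa<2$, $a_\psi$ is not controllable. For $\kappa=2$ and large $R$, $e^{cR}\le\Theta(R)\le e^{CR}$. For $\kappa>2$, $\Theta(R)$ has the exact order $R^{(\kappa-1)/(\kappa-2)}$ as $R\to\infty$.

ii) For every nondecreasing $G:[0,\infty)\to[0,\infty)$ there is $\psi$ such that $G(R)\le\Theta(R)<\infty$ for all large $R$.

**Proof.** A nonzero arc has $u>0$, and $\rho=v/u\in[0,1]$ satisfies

$$\dot u=-\rho u,\qquad \dot\rho\le\rho^2-\psi(\rho).$$

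For an exponential arc, positivity of $u$ forces $\lambda$ to be real. Then $\rho$ is constant, and so $\rho=0$. Conversely, the constants $(u,0)$ satisfy (11).

Let $\bar\rho$ solve $\dot\rho=\rho^2-\psi(\rho)$ with $\bar\rho(0)=1$, and put $\bar u=\exp(-\int_0^t\bar\rho\,ds)$. Then $(\bar u,\bar\rho\bar u)$ is an arc, because $\psi(\rho)\le\psi(1)\rho$. By comparison, every nonzero arc has $\rho\le\bar\rho$ and hence $u\ge u(0)\bar u$. Since $u\le|p|\le\sqrt2\,u$,

$$\frac1{\sqrt2}\int_0^T\bar u\,dt\le\mu(T)\le\sqrt2\int_0^T\bar u\,dt. \tag{12}$$

i) Here $\bar u=(1+(\kappa-1)t)^{-1/(\kappa-1)}$. In the three cases $\mu(T)$ is, respectively, bounded, of order $\log T$, and of order $T^{(\kappa-2)/(\kappa-1)}$. Apply the theorems of Section 3.

ii) Only large $R$ matter, so we may assume that $G$ is continuous, strictly increasing and unbounded, with $G(0)=0$. Define $H$ by $H(\log(1+G(R)))=\sqrt R$.

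Fix a small $\gamma>0$. Let $f_0$ be continuous, zero on $(-\infty,2]$, and afterwards piecewise linear with slopes alternately $\gamma$ and $0$. The $j$-th flat piece starts only after $H$ has reached $j$, and it lasts until it has contributed $1$ to $\int e^{-f_0}$. The rising pieces contribute at most $1/\gamma$ in total.

Mollify $f_0$ with a fixed smooth nonnegative kernel supported in $[-1,1]$. The result $f$ vanishes near $0$, its derivatives of orders $1$ to $4$ are $O(\gamma)$, and

$$\int_0^\infty e^{-f}\,ds=\infty,\qquad \int_0^\theta e^{-f}\,ds\le C(1+H(\theta)).$$

With $\theta=\log(1+t)$ put $\bar u=e^{-\theta-f(\theta)}$. For small $\gamma$, the function $\bar\rho=(1+f')e^{-\theta}$ has negative derivative and decreases from $1$ to $0$. Define $\psi(0)=0$ and

$$\psi(\bar\rho)=\bar\rho^{\,2}-\frac{d\bar\rho}{dt}=e^{-2\theta}\big[(1+f')(2+f')-f''\big].$$

Then $\psi(\rho)>\rho^2$ for $\rho>0$. Also $\psi'(\bar\rho)=e^{-\theta}(4+\epsilon(\theta))$, where $\epsilon$ and $\epsilon'$ are $O(\gamma)$. This expression is bounded and decreasing in $\theta$, so $\psi$ is Lipschitz and convex.

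Finally, $\int_0^T\bar u\,dt=\int_0^{\log(1+T)}e^{-f}\,ds$. By (12), $\mu(T)\to\infty$ and $\mu(G(R))\le C(1+\sqrt R)$. Theorems 3.1 and 3.2 finish the proof. ∎

The cones in ii) need not be semialgebraic. The last example uses only linear and quadratic inequalities with small integer coefficients. Let $n=2k$, $p=(u_1,v_1,\dots,u_k,v_k)$ and $u_{k+1}=0$. Define the closed convex cone $K^*$ by

$$\begin{gathered}0\le v_j\le u_j,\qquad 0\le-\dot u_j-v_j\le u_{j+1},\\ -2v_j\le\dot v_j\le0,\qquad 2v_j^2\le-u_j\dot v_j,\qquad j=1,\dots,k.\end{gathered} \tag{13}$$

Let $\exp_k$ and $\log_k$ denote the $k$-fold iterates of $\exp$ and $\log$.

**Theorem 4.3:** The mapping $a=A+B$ defined by (13) is controllable. For $R\ge23$,

$$\exp_k(R)-1\le T(3Re_1)\le\Theta(3R)\le\exp_k(CR),$$

where $C$ depends only on $k$.

**Proof.** Write $r_j=-\dot u_j-v_j$.

*Lower bound.* Put $T_j=\exp_j(R)$, $\varepsilon_1=1$ and $\varepsilon_{j+1}=4\varepsilon_j/T_j$. We construct an arc on $[1,T_k]$. For $t\le T_j$ let

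$$u_j=\varepsilon_j/t,\qquad v_j=\varepsilon_j/t^2 .$$

For $t\ge T_j$ let

$$v_j=\varepsilon_jT_j^{-2}e^{-2(t-T_j)},\qquad u_j=v_j+\varepsilon_jT_j^{-2}\max\{2T_j-1-t,\,0\}.$$

The formulas agree at $T_j$. All conditions in (13) except $r_j\le u_{j+1}$ follow by differentiation. We check that one on three intervals.

- On $[1,T_j]$ we have $r_j=0$. This settles $j=k$.
- On $[T_j,2T_j]$ we have $r_j\le2\varepsilon_jT_j^{-2}\le\varepsilon_{j+1}/t=u_{j+1}$.
- After $2T_j$ we have $r_j=v_j\le v_{j+1}\le u_{j+1}$. Indeed, $v_j(2T_j)\le\varepsilon_jT_j^{-3}=v_{j+1}(2T_j)$, while $\dot v_j=-2v_j$ and $\dot v_{j+1}\ge-2v_{j+1}$.

Next, $\int u_j\,dt\le\varepsilon_j(\log T_j+1)$. This bound is $R+1$ for $j=1$, and at most $5\varepsilon_{j-1}$ for $j\ge2$. Since $\varepsilon_{j+1}\le\varepsilon_j/2$ and $|p|\le2\sum_ju_j$,

$$\int_1^{T_k}|p|\,dt\le2(R+11)<3R=\langle3Re_1,p(1)\rangle .$$

After a shift of time, (10) with $C_0=1$ gives $T(3Re_1)\ge T_k-1$.

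*Upper bound.* Let $p$ be any arc on $[0,T]$ and $J=\int_0^T|p|\,dt$. We claim that, for $S\ge1$ and $[t,t+S]\subset[0,T]$,

$$u_j(t)\le100S^2\max_{[t,t+S]}u_{j+1}+\frac{3J}{\log(1+3S)}. \tag{14}$$

We may assume that $t=0$, $u_j(0)=1$ and $u_{j+1}\le1/(100S^2)$ on $[0,S]$. Put $z=v_j/u_j^2$, so that $z(0)\le1$. As long as $u_j\ge1/(5S)$ within $[0,S]$, (13) gives

$$\dot z\le\frac{2zr_j}{u_j}\le\frac z{10S},\qquad \frac d{ds}\frac1{u_j}=z+\frac{r_j}{u_j^2}\le3 .$$

Hence $u_j(s)\ge1/(1+3s)\ge1/(4S)$, and by continuity this holds on all of $[0,S]$. So $3J\ge\log(1+3S)$, which proves (14).

For large $T$, let $m_j$ be the maximum of $u_j$ on $[0,jT/(k+1)]$. With $S=T/(k+1)$, (14) gives $m_k\le CJ/\log T$. If $m_{j+1}\le CJ/\Lambda$ with $\Lambda=\log_{k-j}T$, then the choice $S=\Lambda^{1/4}$ gives $m_j\le CJ/\log\Lambda$. By induction $|p(0)|\le CJ/\log_kT$.

Thus $\mu(T)\ge c\log_kT$ for large $T$. Theorem 3.2 gives controllability and the upper bound. ∎

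**Remark 4.3.1:** The lower bound has no constant depending on $k$. From the fixed point $69e_1$, the optimal time is finite but is not bounded by any fixed tower of exponentials in the dimension. We have not proved an upper bound valid for all semialgebraic cones, and we do not know whether a tower of height $O(n)$ always suffices for them.

## References

[1] E. N. MAHMUDOV, G. ÇIÇEK, *Optimization of differential inclusions of Bolza type with state constraints and duality*, Cubo.

[2] B. N. PSHENICHNYI, *Convex Analysis and Extremal Problems*, Nauka, Moscow, (1980).

[3] E. B. LEE, L. MARKUS, *Foundations of Optimal Control Theory*, Wiley, New York, (1967).

[4] E. D. SONTAG, *An algebraic approach to bounded controllability of linear systems*, Internat. J. Control, 39 (1984), 181–188.

[5] V. I. KOROBOV, A. P. MARINICH, E. N. PODOL'SKII, *Controllability of linear autonomous systems with restrictions on the control*, Differ. Uravn., 11 (1975), 1967–1979.

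[6] W. E. SCHMITENDORF, B. R. BARMISH, *Null controllability of linear systems with constrained controls*, SIAM J. Control Optim., 18 (1980), 327–345.

[7] C. POUCHOL, E. TRÉLAT, C. ZHANG, *Constructive reachability for linear control problems under conic constraints*, arXiv:2405.07684.

[8] F. COLONIUS, A. J. SANTANA, *Global controllability properties of linear control systems*, arXiv:2505.01063.

[9] J.-P. AUBIN, H. FRANKOWSKA, C. OLECH, *Controllability of convex processes*, SIAM J. Control Optim., 24 (1986), 1192–1211.

[10] G. V. SMIRNOV, *Introduction to the Theory of Differential Inclusions*, Amer. Math. Soc., Providence, (2002).

[11] M. D. KABA, M. K. CAMLIBEL, *A spectral characterization of controllability for linear discrete-time systems with conic constraints*, SIAM J. Control Optim., 53 (2015).

[12] J. EISING, M. K. CAMLIBEL, *On reachability and null-controllability of nonstrict convex processes*, IEEE Control Systems Letters, 3 (2019).

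[13] J. EISING, M. K. CAMLIBEL, *On eigenvectors of convex processes in non-pointed cones*, arXiv:2106.05004.

[14] D. V. WIDDER, *The Laplace Transform*, Princeton University Press, (1941).
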